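\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{alg}[theorem]{Mechanism}
\newtheorem{example}[theorem]{Example}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cL}{\mathcal{L}}

\title{The Hypergraph Matching Game:\\
Approximate Core and F\"uredi--Kahn--Seymour Rounding\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vazirani \cite{Vaz} computes, for the general graph matching game, a matching and a division of its profit that pays every pair of agents at least $2/3$ of what the pair could earn alone. We solve the corresponding problem for teams of arbitrary, mixed sizes. Given an explicit list of teams with nonnegative rational profits, our deterministic polynomial-time mechanism forms disjoint teams and divides their profit so that every listed team of size $k$ receives at least a $1/(k-1+1/k)$ fraction of its own profit. This holds for all $k$ simultaneously. The fraction is best possible whenever a projective plane of order $k-1$ exists.

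The mechanism rests on a rounding theorem. Given a fractional matching $x$ of any hypergraph, one can compute in polynomial time a distribution over matchings that contains each edge $e$ with probability at least $x_e/(|e|-1+1/|e|)$. This proves the conjecture of Brubach, Sankararaman, Srinivasan and Xu, the algorithmic strengthening of the F\"uredi--Kahn--Seymour conjecture. The same guarantee holds for hypergraph $b$-matchings. The polynomial bounding the running time has high degree.
\end{abstract}

\section{Introduction}

Shapley and Shubik \cite{SS} showed that the profit of a bipartite matching market can be divided so that no coalition gains by leaving. In general graphs this can fail. Vazirani \cite{Vaz} showed that $2/3$ of every coalition's claim can still be met, a factor that also appears in work of Faigle and Kern \cite{FK}. His mechanism does two things: it reads the payments off a dual linear program, and it rounds the primal solution to a matching that earns enough to make them. Its multipliers also vary, so that agents who are less constrained receive more.

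We ask for the same features when teams need not be pairs. Consider a musicians' cooperative that can book duos, trios, quartets and larger ensembles for one evening, each at a known fee. It must choose disjoint ensembles and share out the fees. A single approximation factor would be dictated by the largest ensemble and would promise the duos very little. We want each ensemble's guarantee to depend on its own size only.

Write $g_k=k-1+1/k$. Projective planes show that teams of size $k$ cannot in general be promised more than the fraction $1/g_k$; for pairs this is $2/3$. The cheapest payments meeting all these promises are given by a linear program. The difficulty lies in raising the money. A maximum weight matching is NP-hard to find once teams of size three are allowed, so even a proof that the payments are affordable would leave the cooperative without a schedule that pays for them.

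By LP-duality, affordability is the 1993 conjecture of F\"uredi, Kahn and Seymour \cite{FKS}: for all weights $w\ge0$ and every fractional matching $x$ of a hypergraph, some matching $M$ satisfies
\begin{equation}\label{eq.goal}
w(M)\ \ge\ \sum_e \frac{w_ex_e}{g_{|e|}} .
\end{equation}
They proved this for uniform hypergraphs, for intersecting hypergraphs, and when $w_e/g_{|e|}$ is constant. Brubach, Sankararaman, Srinivasan and Xu \cite{BSSX} made the stronger conjecture that a matching containing each $e$ with probability at least $x_e/g_{|e|}$ can be sampled efficiently. Anegg, Angelidakis and Zenklusen \cite{AAZ} showed that this would follow from a polynomial-time algorithm for (\ref{eq.goal}).

Theorem \ref{thm.main} gives such an algorithm for every explicitly listed hypergraph with rational data. Theorem \ref{thm.core} is the resulting profit-sharing mechanism. Theorem \ref{thm.lottery} proves the conjecture of \cite{BSSX} and extends it to agents with integer capacities. We do not assume that a matching satisfying (\ref{eq.goal}) exists; the analysis of the algorithm establishes this as well.

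The earlier algorithms known to us reach $g_k$ in special cases. Chan and Lau \cite{CL} did so for uniform hypergraphs, Parekh and Pritchard \cite{PP} for uniform $b$-matching, and Bansal and Harris \cite{BH} for edges of size at most three. For arbitrary sizes, \cite{AAZ} achieves the denominator $k-(k-1)x_e$, also with capacities, and \cite{BH} achieves $k-\Theta(1/k)$. Thus, for large $k$, the worst-case saving over $k$ tended to $0$, whereas the conjectured saving $1-1/k$ tends to $1$.

Those exact results come from iterated rounding or iterated packing. We use local search on a power of the weights, an idea due to Berman \cite{Ber}, after dividing the weight of each edge by one plus the fractional mass of its neighborhood. Weighing an edge against this mass also occurs in \cite{AAZ} and in recent work on $k$-set packing \cite{SP}. For edges of size at least three, the analysis reduces to one inequality about intersecting families. That inequality is nearly tight only near a projective plane, and this lets us stop the search after polynomially many steps without losing anything. The search also does better on edges whose vertices have unused capacity, and this surplus pays for inserting the pairs afterwards.

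\section{Definitions and Preliminary Facts}

\begin{definition}
A \emph{hypergraph matching game} consists of a finite set $V$ of agents, a family $E$ of nonempty subsets of $V$, called \emph{teams} or \emph{edges}, and profits $w_e\ge0$. A \emph{matching} is a family of pairwise disjoint edges. The \emph{worth} $\nu(S)$ of a coalition $S$ is the maximum weight of a matching inside $S$.
\end{definition}

In all algorithmic statements, $E$ is listed explicitly and the data are rational. A function is extended to sets by summation, and $a^+=\max(a,0)$. We use the constants
\[
g_k=k-1+\frac1k,\qquad \gamma_k=k-g_k=1-\frac1k,\qquad
\eta_k=\frac{\gamma_k}{g_k}=\frac{k-1}{k^2-k+1},
\]
and write $g_e,\gamma_e,\eta_e$ for their values at $k=|e|$. The sequence $g_k$ increases by at least $1/2$ at each step, and $\eta_k$ decreases from $\eta_2=1/3$. Edges of size two and three are \emph{pairs} and \emph{triples}. An edge is \emph{large} if its size is at least three.

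\begin{definition}
Payments $y:V\to\mathbb{R}_+$ lie in the \emph{size-sensitive approximate core} if $y(V)\le\nu(V)$ and $y(e)\ge w_e/g_e$ for every team $e$. A matching $M$ \emph{funds} $y$ if $w(M)\ge y(V)$.
\end{definition}

Such payments give every coalition $S$ at least $\nu(S)/g_k$, where $k$ is the size of the largest team in an optimal matching of $S$. For graphs this is the $2/3$-approximate core of \cite{Vaz}.

The \emph{load} of an edge vector $x$ at a vertex $v$ is $\ell_x(v)=\sum_{e\ni v}x_e$. A \emph{fractional matching} is a vector $x\ge0$ with all loads at most $1$. The relevant pair of dual linear programs is
\begin{equation}\label{eq.lp}
\max\Big\{\sum_e \frac{w_ex_e}{g_e}:\ x\ge0,\ \ell_x\le1\Big\}
=\min\Big\{y(V):\ y\ge0,\ y(e)\ge\frac{w_e}{g_e}\ \ \forall e\in E\Big\}.
\end{equation}

A family of edges is \emph{intersecting} if every two members meet. A \emph{plane} is the set of lines of a projective plane of some order $k-1$. It has $kg_k$ points and equally many lines, each of size $k$. Its incidence matrix is nonsingular, since the Gram matrix of the lines is $(k-1)I$ plus the all-ones matrix.

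Apart from linear programming, we use three published results.

\begin{theorem}[Edmonds \cite{Edm}]\label{thm.edm}
A fractional matching $r$ of a graph is a convex combination of matchings if $\sum_{e\subseteq S}r_e\le(|S|-1)/2$ for every odd set $S$ with $|S|\ge3$. A maximum weight matching of a graph can be found in polynomial time.
\end{theorem}

\begin{theorem}[F\"uredi \cite{Fur}]\label{thm.fur}
Let $k\ge3$. An intersecting family of $k$-sets with a fractional matching of total mass greater than $k-1$ is a plane.
\end{theorem}

\begin{theorem}[{\cite[Theorem 4]{AAZ}}, building on Carr and Vempala \cite{CV}]\label{thm.cv}
Let $\mathcal S\subseteq2^E$ and let $p\in[0,1]^E$ be rational. Suppose that an algorithm finds, for any weights $w$, a set $S\in\mathcal S$ with $w(S)\ge\sum_ep_ew_e$. Then polynomially many calls to it and polynomial further work produce a distribution on $\mathcal S$ that contains each $e$ with probability at least $p_e$.
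\end{theorem}

\section{How Heavy Can an Intersecting Family Be?}

In this section $Q$ is an intersecting family of large edges. For $z\ge0$ on $Q$, let
\[
J(z)=\sum_{e,f\in Q}z_ez_f\,(|e\cap f|-1),
\]
where the sum is over ordered pairs and includes $e=f$. Part 2 of the first lemma is a mixed-size form of a bound on the mean intersection size that we recall, for uniform families, from \cite{FKS}.

\begin{lemma}\label{lem.fisher}
Let $Z=z(Q)$.
\begin{enumerate}
\item If some vertex has load $d$, then $J(z)\ge(3d-Z)(Z-d)$.
\item If all loads are at most $2Z/3$, then $J(z)\ge Z\sum_ez_e\eta_e$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\ell=\ell_z$, so that $\|\ell\|^2=Z^2+J(z)$. For a vertex $u$ of load $d$, let $a$ and $b$ be the load vectors, on $V\setminus\{u\}$, of the edges that contain $u$ and of those that avoid $u$. Since $Q$ is intersecting,
\begin{equation}\label{eq.ab}
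\langle a,b\rangle\ge d(Z-d).
\end{equation}

\textbf{1).} We have $Z^2+J(z)=d^2+\|a+b\|^2\ge d^2+4\langle a,b\rangle\ge d^2+4d(Z-d)$. Rearranging gives the claim.

\textbf{2).} Scale so that $Z=1$. Among probability vectors on $Q$ with loads at most $2/3$, let $z$ minimize $J(z)-\bar\eta$, where $\bar\eta=\sum_ez_e\eta_e$. Suppose that the minimum is negative. By part 1, a load equal to $2/3$ would give $J(z)\ge1/3>\bar\eta$, so no load constraint is tight. Hence the partial derivative $2\ell(e)-\eta_e$ of $\|\ell\|^2-\bar\eta$ is constant on the support of $z$. Averaging with weights $z$ gives
\[
2\ell(e)=2+2J(z)-\bar\eta+\eta_e\qquad\text{whenever }z_e>0.
\]
Let $e_0$ be a smallest edge of the support, let $k=|e_0|$, and write $\ell(e_0)=1+m$. Then $\ell(e)\le1+m$ on the support. Also $m\ge0$ because $Q$ is intersecting, and $m<\eta_k$ because $J(z)<\bar\eta\le\eta_k$.

Some $u\in e_0$ has load $d$ with $(1+m)/k\le d<2/3$. Summing $z_e\ell(e)$ over the edges containing $u$, and then over the others, gives
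\[
d^2+\langle a,a+b\rangle\le d(1+m),\qquad \langle b,a+b\rangle\le(1-d)(1+m).
\]
With (\ref{eq.ab}), these yield $\|a\|^2\le dm$ and $\|b\|^2\le(1-d)(1+m-d)$. By (\ref{eq.ab}) and the Cauchy--Schwarz inequality, $d(1-d)\le m(1+m-d)$. That is,
\[
h(d):=d^2-(1+m)d+m(1+m)\ge0 .
\]
But $h$ is convex, and it is negative at both ends of the interval containing $d$:
\[
h\Big(\frac{1+m}k\Big)=\frac{(1+m)(k^2-k+1)(m-\eta_k)}{k^2}<0,\qquad
h\Big(\frac23\Big)=\Big(m-\frac13\Big)\Big(m+\frac23\Big)<0.
\]
This is a contradiction.
\end{proof}

Now let $x$ be a fractional matching and let $N\ge4$ be an upper bound on the edge sizes. Put $p_e=x_e/g_e$ and $P=p(Q)$, and define
\begin{gather*}
m_e=\sum_{f\in Q}x_f(|e\cap f|-1),\qquad
\Lambda(Q)=\sum_{e\in Q}p_e(1+\gamma_e-m_e),\\
\Delta(Q)=\frac12\sum_{e,f\in Q}x_ex_f\Big(\frac1{g_e}-\frac1{g_f}\Big)^2 .
\end{gather*}
The bound $P\le1$ below is the intersecting case of \cite{FKS}. We will need both of its refinements.

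\begin{lemma}\label{lem.clique}
The following hold:
\begin{enumerate}
\item $\Delta(Q)\le2(1-P)$. In particular, $P\le1$.
\item $\Lambda(Q)\le1-(1-P)/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
All sums are over edges of $Q$.

\textbf{1).} At each vertex $v$,
\[
\sum_{e,f\ni v}\Big[p_ep_f+\frac{x_ex_f}2\Big(\frac1{g_e}-\frac1{g_f}\Big)^2\Big]
=\Big(\sum_{e\ni v}x_e\Big)\Big(\sum_{e\ni v}\frac{p_e}{g_e}\Big)\le\sum_{e\ni v}\frac{p_e}{g_e}.
\]
Sum over $v$, using $|e|/g_e=1+\eta_e$ and the fact that every two edges meet:
\[
P^2+J(p)+\Delta(Q)\le P+\sum_ep_e\eta_e .
\]
If $P<9/14$, then $\eta_e\le2/7$ gives $\Delta(Q)\le\frac97P-P^2<\frac12<2(1-P)$. Otherwise the loads of $p$ are at most $3/7\le2P/3$, and Lemma \ref{lem.fisher} gives $\Delta(Q)\le(1-P)(P+\sum_ep_e\eta_e)$. This forces $P\le1$, and the claim follows.

\textbf{2).} Let $z_e=x_e/\sqrt{g_e}$ and $Z=z(Q)$. Since $\frac12(1/g_e+1/g_f)\ge1/\sqrt{g_eg_f}$, symmetrizing gives $\sum_ep_em_e\ge J(z)$. With $\Gamma=\sum_ep_e\gamma_e$, we therefore have $\Lambda(Q)\le P+\Gamma-J(z)$.

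Suppose first that all loads of $z$ are at most $2Z/3$. For $k\ge3$, the sequence $\sqrt{g_k}$ increases. The sequence $\gamma_k/\sqrt{g_k}$ decreases, because $g_k/\gamma_k^2=k+k^2/(k-1)^2$ increases. By Lemma \ref{lem.fisher} and Chebyshev's sum inequality,
\[
J(z)\ge\Big(\sum_ep_e\sqrt{g_e}\Big)\Big(\sum_ep_e\frac{\gamma_e}{\sqrt{g_e}}\Big)\ge P\,\Gamma .
\]
Hence $1-\Lambda(Q)\ge(1-P)(1-\Gamma)\ge(1-P)/N$.

Suppose next that some load $d$ of $z$ exceeds $2Z/3$. Then $d\le\sqrt{3/7}$, and $d'=Z-d$ lies in $[0,d/2]$. For $k\ge3$ we have $(1+\gamma_k)/\sqrt{g_k}\le C:=\frac53\sqrt{3/7}$; there is equality at $k=3$, and the left side is below $1<C$ for $k\ge4$. By part 1 of Lemma \ref{lem.fisher},
\[
\Lambda(Q)\le C(d+d')-(2d-d')d' .
\]
The right side is convex in $d'$. At $d'=0$ it is at most $5/7$. At $d'=d/2$ it equals $\frac32Cd-\frac34d^2$, which increases on $[0,\sqrt{3/7}]$ to the value $3/4$. Thus $\Lambda(Q)\le3/4\le1-1/N$.
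\end{proof}

\section{Rounding Teams of Three or More}

Throughout this section all edges are large. For $x\ge0$, let $n_e$ be the total $x$-mass of the edges meeting $e$, including $e$ itself.

\begin{definition}
Let $s_e\ge0$ be scores. A \emph{move} inserts at most four pairwise disjoint edges into a matching and removes the old edges that meet them. A matching $M$ is \emph{locally optimal} if no move increases $\sum_{e\in M}s_e^{9/5}$.
\end{definition}

\begin{lemma}\label{lem.local}
Let $x\ge0$, and let the numbers $\rho_f>0$ satisfy:
\begin{itemize}
\item[(i)] $\rho_f\le1.715$ if $|f|=3$, \ $\rho_f\le1.54$ if $|f|=4$, \ and $\rho_f\le1.43$ if $|f|\ge5$;
\item[(ii)] $\sum_{f\in Q}x_f(\rho_f-1)\le1$ for every intersecting family $Q$.
\end{itemize}
Then, for any scores, every locally optimal matching $M$ satisfies
\[
\sum_fx_f\rho_fs_f\ \le\ \sum_{e\in M}(n_e+1)s_e .
\]
\end{lemma}

\begin{proof}
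We use the estimates
\begin{gather*}
(1/3)^{5/9}<0.544,\qquad 0.6803<(1/2)^{5/9}<0.6804,\\
1.3^{5/9}<1.157,\qquad(4/3)^{5/9}<1.1734,\qquad(3/2)^{5/9}<1.2527.
\end{gather*}

\textbf{1). Charging.} The \emph{blockers} of $f$ are the edges of $M$ that meet it. If $s_f>0$, local optimality gives $f$ a blocker of positive score. Assign such an $f$ to a blocker $e$ of maximum score. Let the other blockers of $f$ have scores $\xi_1s_e,\xi_2s_e,\dots$, with $\xi_i\in[0,1]$, and define
\[
c_f=(s_f/s_e)^{9/5}-\sum_i\xi_i^{9/5}.
\]
Local optimality implies that
\begin{equation}\label{eq.claw}
c(K)\le1\quad\text{for every matching $K$ of at most four edges assigned to the same $e$.}
\end{equation}

Put $\psi_j(c)=\rho_f(c+j)^{5/9}-j-1$. The expression $\rho_f(c_f^++\sum_i\xi_i^{9/5})^{5/9}-1-\sum_i\xi_i$ is convex in $\xi$, so over the cube it is largest at a $0/1$ vector. There it equals $\psi_j(c_f^+)$ for an integer $j\ge0$. Since $\frac59\rho_f<1$, we have $\psi_j\le\psi_1$ for $j\ge1$. Hence
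\[
\rho_fs_f\ \le\sum_{e'\text{ blocks }f}s_{e'}\ +\ s_e\Psi_f,\qquad\text{where }\Psi_f=\max\{\psi_0(c_f^+),\psi_1(c_f^+)\}.
\]
Multiply by $x_f$ and sum over $f$. The first terms on the right total at most $\sum_{e\in M}n_es_e$. So fix $e\in M$, and let $F$ be the set of edges assigned to $e$ with $\Psi_f>0$. It suffices to show that $\sum_{f\in F}x_f\Psi_f\le1$.

Every $f\in F$ has $0.3<c_f\le1$, by the estimates above and (\ref{eq.claw}). Since $(c_f+j)^{5/9}\le j+1$, it also has $\rho_f>1$. We will construct a random intersecting family $Q\subseteq F$ with
\begin{equation}\label{eq.cover}
\Pr[f\in Q]\ \ge\ \Psi_f/(\rho_f-1)\qquad\text{for all }f\in F.
\end{equation}
Taking the expectation of (ii) then finishes the proof.

\textbf{2). The random family.} With probability $1/8$ let $t=0.3$. Otherwise choose $t$ uniformly from $(1/3,1/2)$. Put
\[
A=\{f\in F:c_f\ge1-t\},\qquad T=\{f\in F:t<c_f<1-t,\ |f|\le4\}.
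\]
By (\ref{eq.claw}), each edge of $A$ meets every edge of $A\cup T$. Also, a matching in $T$ has at most three edges, and at most two if $t>1/3$.

We cover $T$ by a count like that in Chan and Lau's analysis of clique constraints \cite{CL}. Let $K$ be a maximum cardinality matching among the triples of $T$, and extend it to a maximal matching $K'$ of $T$. Make a list of the following subfamilies of $T$:
\begin{itemize}
\item for each vertex covered by $K'$, the edges through that vertex;
\item for each $f\in K$, the triples that meet $f$ and no other edge of $K$.
\end{itemize}
These families are intersecting. For the second kind, two disjoint members could replace $f$ and enlarge $K$. The list has $4|K'|$ entries. Every edge of $T$ lies in at least one entry. Every triple of $T$ lies in at least two, whether it meets one edge of $K$ or several. Let $Q$ be the union of $A$ and a uniformly random entry, or $Q=A$ if the list is empty. Then $Q$ is intersecting.

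Fix $f\in F$ and write $c=c_f$. Let $(q_0,q)$ be $(1/48,1/4)$, $(0,1/8)$ or $(0,0)$ according as $|f|=3$, $|f|=4$ or $|f|\ge5$. The construction gives $\Pr[f\in Q]\ge\pi(c)$, where
\[
\pi(c)=\begin{cases}
q_0&0.3<c\le1/3,\\
q_0+\frac{21}4q\,(c-\frac13)&1/3\le c\le1/2,\\[2pt]
q_0+\frac78q+\frac{21}4(1-q)(c-\frac12)&1/2\le c\le2/3,\\
7/8&2/3<c<0.7,\\
1&0.7\le c\le1.
\end{cases}
\]

\textbf{3). Verifying (\ref{eq.cover}).} Put $\theta_j=\psi_j/(\rho_f-1)$. We must show that $\theta_0(c),\theta_1(c)\le\pi(c)$. Since $(c+j)^{5/9}\le j+1$, the ratio $\theta_j(c)$ is nondecreasing in $\rho_f$. We may therefore take equality in (i).

The function $\theta_0$ is concave. For the three size classes, $\theta_0(1/2)$ is less than $0.234$, $0.089$ and $0$, whereas $\pi(1/2)$ equals $23/96$, $7/64$ and $0$. In each class $\theta_0'(1/2)$ lies in $[1.8,2.6]$. The slope of $\pi$ is at most $21/16$ on $[1/3,1/2]$ and at least $63/16$ on $[1/2,2/3]$. So on $[1/3,2/3]$ the function $\pi$ lies above the tangent to $\theta_0$ at $1/2$, and hence above $\theta_0$. For $c\le1/3$ we have $\theta_0(c)<0$. For $c<0.7$ the tangent gives $\theta_0(c)<0.76<7/8$. Finally, $\theta_0(c)\le1$ for $c\le1$.

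Now consider $\theta_1$. If $c\ge1/2$, then $\rho_f((1+c)^{5/9}-c^{5/9})\le1.715\cdot0.5724<1$, so $\theta_1(c)\le\theta_0(c)$. If $c\le1/2$ and $|f|\ge4$, then $\theta_1(c)<0$. For a triple, $\theta_1$ is increasing and $\theta_1(1/3)<0.018<1/48$. Its slope on $[1/3,1/2]$ is less than $1.2$, while that of $\pi$ is $21/16$. This proves (\ref{eq.cover}).
\end{proof}

To leave room for pairs, we prove more than (\ref{eq.goal}) for large edges. Let each vertex have a capacity $\kappa_v\in[3/7,1]$, and define
\begin{equation}\label{eq.large}
\alpha_e=\frac1{g_e}\cdot\frac{|e|+1}{\kappa(e)+1}\ \ge\ \frac1{g_e},\qquad
\opt=\max\Big\{\sum_e\alpha_ew_ex_e:\ x\ge0,\ \ell_x\le\kappa\Big\}.
\end{equation}
For a feasible $x$, set
\begin{equation}\label{eq.scores}
s_e=\frac{w_e}{n_e+1},\qquad\rho^0_e=\alpha_e(n_e+1).
\end{equation}
If $e$ belongs to an intersecting family $Q$, then $n_e+m_e\le\ell_x(e)\le\kappa(e)\le|e|$. Therefore $\rho^0_e\le(|e|+1-m_e)/g_e$. This gives $\rho_e^0\le12/7$, $20/13$ and $10/7$ for the three size classes, and
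\begin{equation}\label{eq.rho}
\sum_{e\in Q}x_e(\rho_e^0-1)\ \le\ \Lambda(Q)\ \le\ 1-\frac{1-p(Q)}N .
\end{equation}
So Lemma \ref{lem.local} applies, and every locally optimal matching has weight at least $\sum_e\alpha_ew_ex_e$.

To bound the number of moves we will round the scores, and the slack in (\ref{eq.rho}) must pay for this. The next lemma shows where slack can be missing. From now on, let $N=\max(|V|,|E|,10)$. Call a plane $\Pi\subseteq E$ \emph{heavy} if $p(\Pi)\ge1-N^{-4}$, and let $\cL$ be the set of lines of heavy planes.

\begin{lemma}\label{lem.planes}
Let $x$ be a fractional matching with $x_e\ge\varepsilon>0$ for every edge $e$.
\begin{enumerate}
\item Distinct heavy planes are vertex-disjoint, and $x_e\ge1/(2N)$ for $e\in\cL$.
\item Every intersecting family $Q$ satisfies $1-p(Q)\ge N^{-11}x(Q\setminus\cL)$.
\item If $Q$ is intersecting and lies in a connected component that is not intersecting, then $1-p(Q)\ge N^{-11}\varepsilon$.
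\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{1).} Let $\Pi$ be a heavy plane with lines of size $k$, and let $\ell$ be the load due to its lines. Summing over its $kg_k\le N$ points,
\begin{equation}\label{eq.unused}
\sum_v(1-\ell(v))=kg_k(1-p(\Pi))\le N^{-3}.
\end{equation}
For a line $e$ we have $x(\Pi)+(k-1)x_e=\ell(e)\ge k-N^{-3}$. Since $x(\Pi)\le g_k$, it follows that $x_e\ge1/(2N)$. By (\ref{eq.unused}), any other edge through a point of $\Pi$ has mass at most $N^{-3}<1/(2N)$.

Suppose that a heavy plane $\Pi'$ shares a point with $\Pi$. Then its lines through that point belong to $\Pi$. They cover all points of $\Pi'$, so all its lines belong to $\Pi$. By symmetry, $\Pi'=\Pi$.

\textbf{2) and 3).} Let $P=p(Q)$. Both claims are immediate if $1-P>N^{-10}$, so assume otherwise. Let $Q_k$ be the size class of $Q$ of greatest $x$-mass, and let $R=Q\setminus Q_k$. Since $x(Q)\ge7P/3>1$, we have $x(Q_k)\ge1/N$. The values of $1/g_e$ for different sizes differ by at least $1/(2N^2)$. So Lemma \ref{lem.clique} gives
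\begin{equation}\label{eq.R}
x(R)\le4N^5\Delta(Q)\le8N^5(1-P).
\end{equation}
Hence $p(Q_k)\ge P-x(R)\ge1-N^{-4}$ and $x(Q_k)\ge g_k(1-N^{-4})>k-1$. By Theorem \ref{thm.fur}, $Q_k$ is a plane, and it is heavy. Now (\ref{eq.R}) proves part 2, and it proves part 3 if $R\ne\emptyset$. If $R=\emptyset$ in part 3, then $Q$ is a plane that is not a whole component. Some other edge passes through one of its points, so (\ref{eq.unused}) gives $\varepsilon\le N(1-P)$.
\end{proof}

\begin{proposition}\label{prop.large}
If all edges are large, $w\ge0$ and $\kappa_v\in[3/7,1]$ for all $v$, then a matching of weight at least the value $\opt$ of (\ref{eq.large}) can be found in deterministic polynomial time.
\end{proposition}

\begin{proof}
Discard the edges of weight zero. Put $u_e=\alpha_ew_e$, $\varepsilon=N^{-15}$ and $L=N^{47}$. The algorithm has three steps.
\begin{enumerate}
\item Find an optimal solution $x^*$ of (\ref{eq.large}), and delete the edges with $x^*_e<\varepsilon$. On the remaining edges, let $x$ be optimal for (\ref{eq.large}) with the additional constraints $x_e\ge\varepsilon$. The restriction $\bar x$ of $x^*$ shows that this program is feasible.
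\item From each connected component of the remaining hypergraph that is intersecting, take an edge of maximum weight.
\item On the other components, let $s_{\max}$ be the largest score in (\ref{eq.scores}). Starting from the empty matching, make moves as long as one increases the sum of the integers $\varphi_e=\lfloor(Ls_e/s_{\max})^{9/5}\rfloor$.
\end{enumerate}
Each $\varphi_e$ is found by binary search, there are at most $NL^2$ moves, and each move is found by enumeration. So the time is polynomial. Let $M$ be the union of the matchings from steps 2 and 3.

\textbf{1). The loss in step 1.} Let $y$ be an optimal dual solution of (\ref{eq.large}). Then $\opt=\sum_v\kappa_vy_v$, and $u_e=y(e)$ on all remaining edges by complementary slackness. So every vector $x'$ on those edges satisfies
\begin{equation}\label{eq.gap}
\opt-u\cdot x'=\sum_vy_v(\kappa_v-\ell_{x'}(v)).
\end{equation}
Define heavy planes with respect to $x$. Let $U$ be the set of vertices in no heavy plane, and let $Y=y(U)$.

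The heavy planes are disjoint and have nonsingular incidence matrices. We can therefore change $\bar x$ on $\cL$ to obtain a real vector $\tilde x$ whose load is exactly $\kappa_v$ at every $v\notin U$. The loads on $U$ do not change. If $y_v>0$, then $\ell_{x^*}(v)=\kappa_v$ and so $\ell_{\bar x}(v)\ge\kappa_v-N\varepsilon$. Thus (\ref{eq.gap}) gives $u\cdot\tilde x\ge\opt-N\varepsilon Y$.

The only constraints of the second program that $\tilde x$ can violate are the lower bounds on $\cL$. By Lemma \ref{lem.planes}, these are slack at $x$. A small step from $x$ towards $\tilde x$ is therefore feasible, and optimality of $x$ gives
\begin{equation}\label{eq.loss}
u\cdot x\ \ge\ u\cdot\tilde x\ \ge\ \opt-N^{-14}Y .
\end{equation}
All terms of (\ref{eq.gap}) are nonnegative for $x'=x$, so we also obtain
\begin{equation}\label{eq.nonline}
\sum_{e\notin\cL}u_ex_e\ \ge\ \sum_{v\in U}y_v\ell_x(v)\ \ge\ \Big(\frac37-N^{-14}\Big)Y\ \ge\ \frac Y3 .
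\end{equation}

\textbf{2). The surplus.} Define $\sigma_e=N^{-13}$ for $e\notin\cL$. For $e\in\cL$, let $\sigma_e=0$ if its component is intersecting and $\sigma_e=N^{-14}\varepsilon$ otherwise. Put $\rho_e=(1+\sigma_e)\rho^0_e$. Condition (i) of Lemma \ref{lem.local} still holds. For an intersecting family $Q$, Lemma \ref{lem.planes} and the bounds $\rho^0_e\le2$ and $x(Q)\le N$ give
\[
\sum_{e\in Q}x_e\sigma_e\rho^0_e\ \le\ 4N^{-2}(1-p(Q))\ \le\ \frac{1-p(Q)}N .
\]
By (\ref{eq.rho}), condition (ii) holds as well. Let $S=\sum_e\sigma_eu_ex_e$, so that $\sum_ex_e\rho_es_e=u\cdot x+S$. By (\ref{eq.nonline}), $S\ge N^{-13}Y/3$. Hence the loss in (\ref{eq.loss}) is at most $S/2$.

\textbf{3). The weight of $M$.} In an intersecting component, apply Lemma \ref{lem.local} to an edge of maximum score, which is a locally optimal matching. Its weight is at least the component's part of $\sum_ex_e\rho_es_e$, and the edge taken in step 2 is at least as heavy.

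The matching of step 3 is locally optimal for the scores $\tilde s_e=\varphi_e^{5/9}s_{\max}/L$, and $s_e-s_{\max}/L\le\tilde s_e\le s_e$. By Lemma \ref{lem.local}, its weight falls short of the corresponding part of $\sum_ex_e\rho_es_e$ by at most $2Ns_{\max}/L=2N^{-46}s_{\max}$. The edge attaining $s_{\max}$ has $u_e\ge s_{\max}/N$, so by itself it contributes at least $N^{-15}\varepsilon^2s_{\max}=N^{-45}s_{\max}$ to $S$. Thus this loss is also at most $S/2$. Altogether,
\[
w(M)\ \ge\ u\cdot x+S-S/2\ \ge\ \opt.\qedhere
\]
\end{proof}

\section{An Approximate Core for the Hypergraph Matching Game}

We now add the pairs. Let $x$ be a fractional matching of a hypergraph without singleton edges, and discard the edges with $x_e=0$. In this section, until Theorem \ref{thm.main}, $e$ denotes a pair and $f$ a large edge. Let $\beta_v$ be the load at $v$ due to pairs, and define
\begin{equation}\label{eq.r}
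\kappa_v=\max\Big(1-\beta_v,\ \frac37\Big),\qquad
r_e=\frac{x_e}{\max\{\beta_u,\ \beta_v,\ \frac34(\beta_u+\beta_v)\}}\quad\text{for }e=\{u,v\}.
\end{equation}

\begin{lemma}\label{lem.r}
The vector $r$ is a convex combination of matchings, and $r_e\ge\frac23x_e$.
\end{lemma}

\begin{proof}
The denominator in (\ref{eq.r}) is at most $3/2$, which gives the second claim. Since $r_e\le x_e/\beta_v$ for $v\in e$, all loads of $r$ are at most $1$. Moreover,
\[
r_e\le\frac{4x_e}{3(\beta_u+\beta_v)}\le\frac13\Big(\frac{x_e}{\beta_u}+\frac{x_e}{\beta_v}\Big).
\]
So $\sum_{e\subseteq S}r_e\le|S|/3\le(|S|-1)/2$ whenever $|S|\ge3$. Apply Theorem \ref{thm.edm}.
\end{proof}

A pair will be allowed to evict large edges, and each large edge is charged for this risk in advance. For the analysis, define
\[
d_f=\begin{cases}\min\Big\{\dfrac12,\ \dfrac{12}{7(4-\beta(f))}\Big\}&|f|=3,\\[8pt]1/g_f&|f|\ge4,\end{cases}
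\qquad\qquad t_{fv}=\Big(d_f-\frac{1+\beta_v}3\Big)^+\quad\text{for }v\in f.
\]
Here $d_f$ is the rate at which we ask for $f$, and $t_{fv}$ is the part of that rate which gives way to pairs at $v$. For a triple, $\kappa(f)\le3-\min(\beta(f),4/7)$. It follows that $d_f\le\alpha_f$ for every large edge, with $\alpha_f$ as in (\ref{eq.large}). Also $d_f\le1/2$, and therefore $t_{fv}\le d_f/3$.

\begin{lemma}\label{lem.coeff}
The following hold:
\begin{enumerate}
\item $d_f-\sum_{v\in f}\beta_vt_{fv}\ge1/g_f$ for every large edge $f$.
\item $r_e-\sum_{v\in e}\sum_{f\ni v}x_f(r_ed_f-x_et_{fv})\ge\frac23x_e$ for every pair $e$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{1).} If $|f|\ge4$, then $d_f<1/3$ and all $t_{fv}$ vanish. Let $f$ be a triple, and write $d=d_f$ and $\delta=d-1/3$. Let $B$ be the sum of $\beta_v$ over those $v\in f$ with $t_{fv}>0$. By the Cauchy--Schwarz inequality,
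\[
\sum_{v\in f}\beta_vt_{fv}\le\delta B-B^2/9 .
\]
If $d=1/2$, this is at most $9\delta^2/4=1/16<1/14=d-3/7$.

Otherwise $\beta:=\beta(f)<4/7$ and $d=3/7+d\beta/4$. Then $9\delta/2\ge3/7+27\beta/56\ge\beta\ge B$. The quadratic is increasing up to $9\delta/2$, so it is at most $\beta(\delta-\beta/9)$. Since $d\le3/7+\beta/8$, we have $3d/4\le9/28+3\beta/32\le1/3+\beta/9$. This says that $\delta-\beta/9\le d/4$. So the sum is at most $d\beta/4=d-3/7$.

\textbf{2).} Let $e=\{u,v\}$ with $\beta_u\ge\beta_v$. The large edges have load at most $1-\beta_u$ at $u$ and at most $1-\beta_v$ at $v$. If $r_e=4x_e/(3(\beta_u+\beta_v))$, then $d_f\le1/2$ shows that the left side is at least
\[
r_e\Big(1-\frac{1-\beta_u}2-\frac{1-\beta_v}2\Big)=\frac23x_e .
\]
Otherwise $x_e=r_e\beta_u$. The terms at $u$ total at most $r_e(1-\beta_u)/2$. Since $d_f-t_{fv}\le(1+\beta_v)/3$, the terms at $v$ total
\[
r_e\sum_{f\ni v}x_f\big[(1-\beta_u)d_f+\beta_u(d_f-t_{fv})\big]\le r_e\Big(\frac{1-\beta_u}2+\frac{\beta_u}3\Big).
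\]
What remains of $r_e$ is at least $\frac23r_e\beta_u=\frac23x_e$.
\end{proof}

Mechanism \ref{alg.round} collects the steps.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\begin{alg}\label{alg.round}
\textbf{(Rounding a fractional matching without singleton edges)}
\begin{enumerate}
\item Compute $\kappa$ and $r$ by (\ref{eq.r}). For each large edge $f$, let
\[w'_f=w_f-\sum_{v\in f}\sum_{e\ni v}r_e\min(w_e,w_f).\]
\item Apply Proposition \ref{prop.large} to the large edges with $w'_f>0$, using weights $w'$ and capacities $\kappa$. Call the result $M_1$.
\item For each pair $e$, let $\bar w_e$ be $w_e$ minus the total $w$-weight of the edges of $M_1$ that meet $e$. Find a matching $M_2$ of pairs of maximum $\bar w$-weight.
\item Output $M_2$ together with the edges of $M_1$ that meet no edge of $M_2$.
\end{enumerate}
\end{alg}
\end{minipage}}
\end{center}

\begin{theorem}\label{thm.main}
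Given an explicitly listed hypergraph, rational weights $w\ge0$ and a rational fractional matching $x$, one can find in deterministic polynomial time a matching $M$ with
\[
w(M)\ \ge\ \sum_{e\in E}\frac{w_ex_e}{|e|-1+1/|e|}.
\]
\end{theorem}

\begin{proof}
\textbf{1).} Suppose that there are no singleton edges, and let $M$ be the output of Mechanism \ref{alg.round}. By Lemma \ref{lem.r},
\[
w(M)\ge w(M_1)+\bar w(M_2)\ge w(M_1)+\sum_er_e\bar w_e^+ .
\]
For every pair $e$,
\[
\bar w_e^+\ge w_e-\sum_{v\in e}\ \sum_{f\in M_1,\,f\ni v}\min(w_e,w_f).
\]
Indeed, the right side is at most $0$ if one of these edges $f$ has $w_f\ge w_e$, and at most $\bar w_e$ otherwise. Hence $w(M)\ge\sum_er_ew_e+w'(M_1)$.

The restriction of $x$ to the large edges respects the capacities $\kappa$, and $0\le d_f\le\alpha_f$. So Proposition \ref{prop.large} gives $w'(M_1)\ge\sum_f\alpha_fx_f(w'_f)^+\ge\sum_fd_fx_fw'_f$. Therefore
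\[
w(M)\ge\sum_er_ew_e+\sum_fd_fx_fw_f-\sum_v\sum_{e\ni v}\sum_{f\ni v}x_f\,r_ed_f\min(w_e,w_f).
\]
Since $r_e\ge\frac23x_e$ and $t_{fv}\le d_f/3$, we have $0\le x_et_{fv}\le r_ed_f$, and so
\[
r_ed_f\min(w_e,w_f)\le(r_ed_f-x_et_{fv})\,w_e+x_et_{fv}\,w_f .
\]
Substitute this bound. By Lemma \ref{lem.coeff}, the coefficient of each $w_f$ is then at least $x_f/g_f$, and that of each $w_e$ is at least $\frac23x_e$.

\textbf{2).} In general, let $\omega_v$ be the weight of the edge $\{v\}$, or $0$ if there is no such edge. Replace the weight of every edge $e$, of any size, by $\hat w_e=w_e-\omega(e)$. Apply part 1 to the edges with $\hat w_e>0$, none of which is a singleton, to obtain $\hat M$. Add all singleton edges at uncovered vertices. The resulting matching has weight
\[
\hat w(\hat M)+\omega(V)\ \ge\ \sum_e\frac{x_e}{g_e}\big(w_e-\omega(e)\big)+\omega(V)\ \ge\ \sum_e\frac{w_ex_e}{g_e},
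\]
because $\sum_{e\ni v}x_e/g_e\le1$ for every $v$.
\end{proof}

\begin{theorem}\label{thm.core}
For every explicitly listed hypergraph matching game with rational profits, payments in the size-sensitive approximate core, together with a matching that funds them, can be computed in deterministic polynomial time.
\end{theorem}

\begin{proof}
Let $x$ and $y$ be optimal solutions of (\ref{eq.lp}). Theorem \ref{thm.main} gives a matching $M$ with $y(V)\le w(M)\le\nu(V)$.
\end{proof}

The standard example shows that the factor for size $k$ cannot be raised when a plane of order $k-1$ exists, even if no other sizes are present. This covers $k=2$ and every $k$ for which $k-1$ is a prime power.

\begin{example}
Let the teams be the lines of such a plane, each with profit $1$; for $k=2$ this is a triangle. The worth of the game is $1$. Each point lies on $k$ of the $kg_k$ lines. So if $y(V)\le1$, the average line receives at most $1/g_k$.
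\end{example}

\section{Capacities and Lotteries}

Suppose that agent $v$ may join up to $b_v$ teams, where $b_v$ is a positive integer, and that each team may be formed at most once. A set of edges obeying these limits is a \emph{$b$-matching}. A \emph{fractional $b$-matching} is a vector $x\in[0,1]^E$ with $\ell_x\le b$. The case $b\equiv1$ of the next theorem is the conjecture of \cite{BSSX}.

\begin{theorem}\label{thm.lottery}
Given an explicitly listed hypergraph, positive integer capacities $b$ and a rational fractional $b$-matching $x$, one can compute in deterministic polynomial time a distribution over $b$-matchings that contains each edge $e$ with probability at least $x_e/(|e|-1+1/|e|)$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm.cv}, it suffices to find a $b$-matching satisfying (\ref{eq.goal}) for any given weights. Discard the edges of nonpositive weight. Replace $x$ by an extreme fractional $b$-matching that maximizes the right side of (\ref{eq.goal}). Take all edges with $x_e=1$, reducing the capacities accordingly, and discard those with $x_e=0$.

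Since $x$ is extreme, the incidence vectors of the remaining edges are linearly independent. A nonzero term in the determinant of a maximal nonsingular submatrix therefore gives these edges distinct representatives $v(e)\in e$.

At each vertex $v$, lay out the edges through $v$ as consecutive intervals $[a_{ev},a_{ev}+x_e)$ inside $[0,b_v)$. If $v=v(e)$, put $e$ first, so that $a_{ev}=0$. For $\tau\in[0,x_e)$, define a \emph{copy} of $e$ by
\[
e_\tau=\{(v,\lfloor a_{ev}+\tau\rfloor):v\in e\}.
\]
The edge $e$ has at most $|e|+1$ distinct copies, each of size $|e|$. Give each copy the weight $w_e$, and a mass equal to the measure of the set of $\tau$ that produce it. These masses form a fractional matching, since the load at $(v,i)$ is the measure of a subset of $[i,i+1)$. If copies of different edges coincide, keep a heaviest one and give it their total mass.

Apply Theorem \ref{thm.main} to the copies. All copies of $e$ contain $(v(e),0)$, so the matching found uses at most one of them. It also uses at most $b_v$ vertices of the form $(v,i)$. It therefore corresponds to a $b$-matching of the same weight for the reduced capacities. Adding back the edges with $x_e=1$ gives (\ref{eq.goal}), because $g_e\ge1$.
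\end{proof}

\section{Discussion}

The high degree of the running time comes from the precision used in Proposition \ref{prop.large} to obtain the exact factor, and we have not tried to reduce it. It would be useful to have a fast algorithm, and a sampler that avoids the ellipsoid method behind Theorem \ref{thm.cv}. Our argument does not decide the conjecture of Bansal and Harris \cite{BH} that their iterated rounding procedure already attains the factors $g_k$.

In \cite{Vaz}, the guarantee for pairs improves when there are no short odd cycles. Lemma \ref{lem.planes} suggests that projective planes play the role of triangles for larger teams, though the slack it provides is tiny. What is the best factor for weighted teams of size $k$ when the hypergraph contains no plane?

\end{document}
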